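# Optimal robust rank scores from a single inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Wiens (1992) showed that, for strongly unimodal errors with finite Fisher information, truncated efficient scores minimize the asymptotic variance of an R-estimator under a bound on its influence. We prove this theorem by one application of the Cauchy–Schwarz inequality. The proof includes the smallest admissible bound and gives uniqueness. The same inequality yields their optimal B-robust test when the error density has a unique mode. We also give a self-contained proof of the minimax theorem which they quote, for nondecreasing scores and symmetric errors with finite information.

*Keywords:* R-estimation, B-robustness, Hampel's problem, minimax variance.

## 1. Introduction

In the linear model

$$y_i=\theta_0+x_i^{T}\theta+e_i,\qquad 1\le i\le n,$$

the R-estimate of Jaeckel (1972) minimizes

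$$\sum_{i=1}^n J\!\left(\frac{R_i(\theta)}{n+1}\right)(y_i-x_i^{T}\theta),$$

where $R_i(\theta)$ is the rank of $y_i-x_i^T\theta$. The *score function* $J$ is a nonzero, nondecreasing, square integrable function on $(0,1)$ with integral zero. McKean and Hettmansperger (1976) constructed the associated tests.

The main result of Wang and Wiens (1992), their Theorem 1, identifies the most efficient $J$ under a bound on the influence of a residual. Their Theorem 2 is its counterpart for tests. Both are rank versions of a result of Hampel (1968) on M-estimators, and both are proved by completing a square, as in Hampel, Ronchetti, Rousseeuw and Stahel (1986, Section 2.4). Rieder (1994, Chapter 5) treats such problems by Lagrange multipliers; see Gillberg and Gustafsson (2026) for a recent application. Ronchetti and Yen (1986) study R-estimators under a related constraint.

Our proof splits the efficient score into its truncation and a remainder. The norm of $J$ controls its product with the first part, and the bound on $J$ controls its product with the second. This splitting is the familiar one behind the duality of $L^1+L^2$ and $L^\infty\cap L^2$ (Bergh and Löfström, 1976). Here it gives a single inequality, (3.4), whose left side vanishes in the estimation problem and whose right side vanishes in the testing problem.

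Section 2 states the problems and Section 3 solves them. The last part of Section 3 proves the minimax theorem which Wang and Wiens take from Wiens (1990); the main theorem does not depend on that part. Section 4 compares the proofs with earlier ones.

## 2. Optimality criteria

We retain the assumptions of Wang and Wiens. The error d.f. $G$ is symmetric about zero, with absolutely continuous density $g$ and finite Fisher information

$$I(G)=\int\psi_g^2\,g\,dx,\qquad \psi_g=-g'/g.$$

It is also strongly unimodal: $\{g>0\}$ is an interval, on which $\psi_g$ is nondecreasing.

Write $\|\cdot\|$ for the norm of $L^2(0,1)$, and put

$$\varphi=\psi_g\circ G^{-1},\qquad A(J,G)=\int_0^1J\varphi\,dt,\qquad V(J,G)=\frac{\|J\|^2}{A^2(J,G)}.$$

Since $\|\varphi\|^2=I(G)$, we have

$$V(J,G)\ge 1/I(G),\quad\text{with equality iff }J\propto\varphi. \tag{2.1}$$

The asymptotic covariance matrix of the estimate is proportional to $V(J,G)$, and the local power of the test decreases as $V(J,G)$ increases. The influence of an error $e$ is proportional to $J(G(e))/A(J,G)$ for the estimate, and to $|J(G(e))|/\|J\|$ for the test. These facts (Wang and Wiens, 1992, Section 2) serve only to motivate the following problems.

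**(P1)** Minimize $V(J,G)$ subject to $\sup|J|\le b\,A(J,G)$.

**(P2)** Minimize the supremum of $V(J,F)$ over $F$ in a neighbourhood of $G$.

**(P3)** Minimize $V(J,G)$ subject to $\sup|J|\le c\,\|J\|$.

## 3. Solutions to the optimality problems

For $r\ge0$ define

$$H_r=\frac{\varphi}{\max(|\varphi|,r)}\qquad(0/0=0).$$

Thus $H_r$ is $\varphi/r$ truncated at $\pm1$, and $H_0=\operatorname{sign}\varphi$. Each $H_r$ is nondecreasing and, by the symmetry of $G$, has integral zero. It is therefore a score function. Theorems 1 and 2 make no other use of symmetry, and in them the competitors $J$ may be arbitrary measurable functions.

### Solution to problem (P1)

The problem is unaffected by rescaling $J$, so its constraint may be written

$$A(J,G)=1,\qquad |J|\le b. \tag{3.1}$$

**Theorem 1.** *Let $b\ge 1/(2\max g)$. There is an $r\ge0$, positive if the inequality is strict, such that*

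$$b\int_0^1H_r\varphi\,dt=1. \tag{3.2}$$

*For any such $r$, the function $J_0=bH_r$ is the a.e. unique minimizer of $\|J\|$ subject to (3.1).*

**Proof.** By dominated convergence, $\int H_r\varphi$ is continuous in $r\ge 0$ and tends to $0$ as $r\to\infty$. At $r=0$ it equals $\int|g'|=2\max g$. Hence (3.2) has a root as stated.

Put $w=(|\varphi|-r)_+$. Then $\varphi=rH_r+wH_r$, and $|H_r|=1$ wherever $w>0$. For $|J|\le b$, the Cauchy–Schwarz inequality gives

$$A(J,G)=r\int JH_r+\int JH_r\,w\ \le\ r\|H_r\|\,\|J\|+b\int w, \tag{3.3}$$

with equality for $J=J_0$. By subtraction,

$$A(J,G)-A(J_0,G)\ \le\ r\|H_r\|\,\bigl(\|J\|-\|J_0\|\bigr). \tag{3.4}$$

Under (3.1) the left side is zero. If $r>0$ it follows that $\|J\|\ge\|J_0\|$. Equality requires $J\propto H_r$, and so $J=J_0$.

If $r=0$, then $\int J\varphi=b\int|\varphi|$ forces $J=J_0$ a.e. on $\{\varphi\neq0\}$. Since $J_0$ vanishes elsewhere, the same conclusion holds. □

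**Remark.** For $r>0$, the function $J_0$ and equation (3.2) are (3.4) and (3.5) of Wang and Wiens. The condition on $b$ is necessary, by our (3.3) with $r=0$.

**Example 1.** Let $G=\Phi$, the standard normal d.f. Integration by parts gives $\int H_r\varphi=(2\Phi(r)-1)/r$. The optimal scores are the normal scores truncated at $\pm r$, where $b=r/(2\Phi(r)-1)$. The smallest bound, $b=\sqrt{\pi/2}$, gives the sign scores.

### Solution to problem (P3)

After rescaling, we must maximize $A(J,G)$ subject to

$$\|J\|=1,\qquad |J|\le c. \tag{3.5}$$

**Theorem 2.** *Let $g$ have a unique mode, and let $c\ge1$. There is an $r\ge0$, positive if $c>1$, such that $c\|H_r\|=1$. For any such $r$, the function $J_0=cH_r$ maximizes $A(J,G)$ subject to (3.5).*

**Proof.** Since $\varphi\ne0$ a.e., $\|H_r\|$ passes continuously from $1$ to $0$ as $r$ goes from $0$ to $\infty$. This gives $r$. The derivation of (3.4) did not use (3.2), so (3.4) holds with $c$ in place of $b$. Under (3.5) its right side is zero. □

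**Remark.** A unique mode is implicit in Wang and Wiens, who denote it by $\psi_g^{-1}(0)$. If $g$ has a flat top, then $\{\varphi\ne0\}$ has measure $\rho<1$, and the proof applies to $c\ge\rho^{-1/2}$. For $1\le c<\rho^{-1/2}$ no suitable $r$ exists. One then takes

$$J_0=cH_0+d\,\operatorname{sign}(t-\tfrac12)\,1_{\{\varphi=0\}},\qquad c^2\rho+d^2(1-\rho)=1,\quad 0<d\le1.$$

This function satisfies (3.5) and attains the upper bound $c\int|\varphi|$.

### Solution to problem (P2)

Fix $0<\varepsilon<1$ and $\delta\ge0$. The contamination neighbourhood of $G$ consists of the d.f.s $(1-\varepsilon)G+\varepsilon W$, with $W$ a d.f. The Lévy neighbourhood is the band

$$L\le F\le U,\qquad L(x)=G(x-\delta)-\varepsilon,\quad U(x)=G(x+\delta)+\varepsilon,$$

and $\delta=0$ gives the Kolmogorov neighbourhood. As error distributions, the members $F$ are required to be symmetric and to have finite information. They need not be strongly unimodal, and (2.1) holds for them regardless.

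A score function $J_*$ and a member $G_*$ form a *saddlepoint* if

$$V(J_*,F)\le V(J_*,G_*)=1/I(G_*)\le V(J,G_*)$$

for all members $F$ and all score functions $J$.

We use one integration formula. Let $p$ be absolutely continuous on $[0,1]$, with $p(0)=p(1)=0$ and $p'\in L^2$. For any score function $J$, Fubini's theorem on either side of $\frac12$ gives

$$-\int_0^1Jp'\,dt=\int_{(0,1)} p\,dJ. \tag{3.6}$$

If $F$ has density $f$, then $f(F^{-1}(t))=-\int_0^t\psi_f\circ F^{-1}$. So (3.6) applies to $p=f\circ F^{-1}$, and yields

$$A(J,F)=\int_{(0,1)} f\circ F^{-1}\,dJ\ \ge 0. \tag{3.7}$$

The use of the density-quantile function $f\circ F^{-1}$ is standard; see, for instance, Feng, Kao, Xu and Samworth (2024).

**Theorem 3** (Wiens, 1990). *Let $G_0$ minimize the information over the symmetric members of one of the three neighbourhoods. A saddlepoint with nondecreasing scores exists iff $G_0$ is strongly unimodal.*

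**Proof.** *Necessity.* If $(J_*,G_*)$ is a saddlepoint, then

$$1/I(G_0)\le V(J_*,G_0)\le 1/I(G_*)\le 1/I(G_0).$$

By (2.1) and (3.7), $\psi_{g_0}\circ G_0^{-1}$ is a positive multiple of $J_*$, and so is nondecreasing. Hence $g_0\circ G_0^{-1}$ is concave, and therefore positive on $(0,1)$. It follows that $g_0>0$ on the interval $\{0<G_0<1\}$, and that $\psi_{g_0}$ is nondecreasing there.

*Sufficiency.* Let $G_*$ be a strongly unimodal member, with density $g_*$ and $\psi_*=-g_*'/g_*$. Put $S=\{g_*>0\}$ and $J_*=\psi_*\circ G_*^{-1}$. By (2.1), $(J_*,G_*)$ is a saddlepoint provided that $A(J_*,F)\ge A(J_*,G_*)$ for all members $F$. By (3.7), this condition is

$$\int_S f(T)\,d\psi_*\ \ge\ \int_S g_*\,d\psi_*,\qquad T=F^{-1}\circ G_*. \tag{3.8}$$

We verify it for a suitable $G_*$ in each case.

*(a) Contamination.* We use the density of Huber (1964) and the comparison of Jaeckel (1971). Set $\psi_g=+\infty$ to the right of the support of $g$, and let

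$$g_*(x)=(1-\varepsilon)g(0)\exp\Bigl(-\int_0^{|x|}\min(\psi_g,r)\Bigr)\ \ge\ (1-\varepsilon)g(x).$$

The mass of $g_*$ passes continuously from $\infty$ to $1-\varepsilon$ as $r$ goes from $0$ to $\infty$. Choose $r$ to make it $1$. Then $G_*$ is a strongly unimodal member. For some finite $a\ge0$ we have $g_*=(1-\varepsilon)g$ on $[-a,a]$, and $\psi_*$ is constant on each side of this interval.

Every member $F$ has $F(0)=\frac12$ and $f\ge(1-\varepsilon)g$. For $|x|\le a$ this gives $|T(x)|\le|x|$, whence

$$f(T(x))\ge(1-\varepsilon)g(T(x))\ge(1-\varepsilon)g(x)=g_*(x).$$

This proves (3.8).

*(b) Kolmogorov and Lévy.* Take $G_*=G_0$. Information is convex and the band is symmetric, so by symmetrization $G_*$ minimizes information over all d.f.s in the band. Let $M$ be the measure equal to $g_*\,d\psi_*$ on $S$ and zero elsewhere. By (3.7), its total mass is $I(G_*)$.

Let $h\ge0$ be smooth with compact support, and let $F_s$ be the d.f. of $X+sh(X)$, where $X\sim G_*$. For small $|s|$, a change of variables gives

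$$I(F_s)=\int_S\Bigl(\frac{\psi_*}{1+sh'}+\frac{sh''}{(1+sh')^2}\Bigr)^2g_*\,dx.$$

Differentiating, and using (3.6) with $p=(g_*h')\circ G_*^{-1}$, we obtain

$$\frac{d}{ds}I(F_s)\Big|_{s=0}=2\int_S\psi_*\,(g_*h')'\,dx=-2\int h'\,dM.$$

For small $s>0$ we have $F_s\le G_*$, with equality off the support of $h$. Also $F_s\to G_*$ uniformly as $s\to0$. If $h$ is supported in $\{G_*>L\}$, then $F_s$ therefore stays in the band for small $s>0$, and so $-\int h'\,dM\ge0$.

Thus the distributional derivative of $M$ is nonnegative on $\{G_*>L\}$. In other words, $M$ has a nondecreasing density on each interval of this open set. Taking $s<0$ shows likewise that $M$ has a nonincreasing density on each interval of $\{G_*<U\}$. The two sets cover $\mathbb R$, so $M$ has a locally monotone density $m$. We choose the version with $m(x)=\min(m(x-),m(x+))$. It has the same monotonicity, is lower semicontinuous, and vanishes off $S$.

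For $y>0$, the set $\{m>y\}\subset S$ is open and has finite Lebesgue measure. Let $(\alpha,\beta)$ be one of its components. Since $m(\alpha)\le y<m$ on $(\alpha,\beta)$, the function $m$ cannot be nonincreasing near $\alpha$. Similarly it cannot be nondecreasing near $\beta$. Therefore

$$G_*(\alpha)=U(\alpha)\ge F(\alpha),\qquad G_*(\beta)=L(\beta)\le F(\beta).$$

Hence the increasing function $T$ maps $(\alpha,\beta)$ into itself, and $\int_\alpha^\beta T'\le\beta-\alpha$.

Differentiating $F(T)=G_*$ gives $f(T)\,T'=g_*>0$ a.e. on $S$. In particular $T'>0$ a.e., and

$$\int_\alpha^\beta\frac{dx}{T'}\ \ge\ \int_\alpha^\beta(2-T')\,dx\ \ge\ \beta-\alpha.$$

Sum over the components of $\{m>y\}$ and integrate over $y>0$. The result is $\int_S m/T'\,dx\ge\int_S m\,dx$, which is (3.8). □

**Remark.** Part (b) uses no property of $G$ other than continuity and symmetry.

## 4. A comparison of proofs

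The classical proof of Theorem 1 is already short. It introduces an auxiliary problem, that of minimizing $\int(J-(b/r)\varphi)^2$. It expands the square to show that this problem is equivalent to the original one, and then solves it on three regions of $(0,1)$. Theorem 2 needs a second expansion. Both expansions contain $I(G)$ and the multiplier $b/r$ or $c/r$, so that $r=0$ appears only as a limiting case. The Lagrangian method also passes through an auxiliary objective.

The proof given here has no auxiliary objective, no square to expand and no comparison region by region. It bounds $A(J,G)$ directly, in the one line (3.3), just as (2.1) is proved in the unconstrained problem. That line serves both theorems and remains valid at $r=0$. It also shows that the condition on $b$ is necessary, and it requires only that $\varphi$ be integrable.

For Theorem 3, the comparison of $F$ with $G_0$ at equal quantiles follows Jaeckel (1971), Collins (1983), Collins and Wiens (1989) and Wiens (1990). The earlier results for bands are built on descriptions of the minimum information distribution (Huber, 1964; Wiens, 1986; Collins and Wiens, 1989). Part (b) replaces those descriptions by one fact: on each component of $\{m>y\}$, the d.f. $G_0$ crosses the band from its upper edge to its lower edge.
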